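# A Logarithmic Loss of Accuracy in the Marker-and-Cell Discretization of the Stokes–Darcy Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Marker-and-Cell (MAC) scheme for the stationary Stokes–Darcy equations on two squares, with a uniform grid, Dirichlet data imposed through linear ghost values, and a $C^4$ solution. The convergence orders reported for this scheme include 1, 2 and about 1.8. We show that one function on the interface decides whether the scheme is of first order. When this function vanishes, the velocity and the Darcy pressure are second-order accurate in $\ell^2$, but the Stokes pressure error is $h^2(\Theta\log(1/h))^{1/2}+O(h^2)$. The constant $\Theta$ is given explicitly by second derivatives of the boundary data at the corners. If it is positive, the pressure is exactly first-order accurate in the maximum norm. The same loss occurs for the Stokes equations alone, already for Poiseuille flow. We also prove stability without any restriction on the meshsize, and give a modification with the same sparsity pattern that restores second order in $\ell^2$.

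**Keywords.** Stokes–Darcy equations, Marker-and-Cell, order of convergence, stability, corner singularity

**AMS.** 65N06, 65N12, 65N15, 76D07

## 1 Introduction

The Stokes–Darcy equations couple a free viscous flow to a flow through a porous medium. The Marker-and-Cell (MAC) scheme of Harlow and Welch [8] is a natural way to discretize them, and several solvers have been designed for the resulting double saddle-point system [3, 6, 7]. This paper is about the accuracy of the solution of that system.

For the Stokes equations, convergence of the MAC scheme was proved in [11]. Second-order $\ell^2$ estimates for both velocity and pressure are given in [9, 13], and for problems with immersed interfaces in [4]. These estimates are proved for zero boundary velocity.

For the coupled problem, Shiue, Ong and Lai [16] introduced the scheme considered here. They proved first-order convergence under the condition

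$$h\le\min\{\nu\kappa/(2L),\ 2\alpha/L\},\tag{1.1}$$

where $\nu$ is the viscosity, $\kappa$ the permeability, $\alpha$ the slip coefficient and $L$ the height of the subdomains. Rui and Sun [14] obtained second order with a finite volume treatment of the interface; see also [18].

Greif and He [6] tested the scheme of [16] on three smooth solutions, and their results raise a question. Convergence persists when (1.1) fails. In one example the order rises from one to nearly two at a particular value of $\kappa$. In another, three variables converge with order two and the fourth with an order of about 1.8. What is the true order of the scheme, and where does the 1.8 come from?

We answer this for $C^4$ solutions on square subdomains with uniform grids. The restriction (1.1) is unnecessary (Theorem 4.1). The first-order error is governed by an explicit function $d$ on the interface. When $d=0$, the $\ell^2$ pressure error is

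$$h^2\sqrt{\Theta\log(1/h)}+O(h^2),$$

with an explicit $\Theta$ that is positive for generic boundary data (Theorem 4.3). The logarithm comes from the usual treatment of Dirichlet conditions, and it also appears without a porous medium (Theorem 4.4). For zero wall velocity $\Theta=0$, so the second-order theory for that case does not see it.

The main estimate, Theorem 4.2, is uniform in the physical parameters as long as $\nu\kappa$ and $\alpha^2\kappa/\nu$ are bounded. It also shows how to repair the scheme (Corollary 4.1).

The proof uses correctors in the manner of Strang [17], as does [4]. Here the corrector must be singular, and we build it from Taylor's scraping flow [19]. Parameter-uniform stability of the continuous problem is studied in [2]. Corner spikes in the pressure error have been observed numerically for a different method in [10].

Section 2 states the equations and Section 3 describes the discretization. Section 4 contains the stability and error analysis. In Section 5 we apply it to examples, and in Section 6 we draw conclusions. Two auxiliary lemmas are proved in the Appendix.

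## 2 Governing equations

Let $\Omega_s=(0,1)^2$, $\Omega_d=(0,1)\times(-1,0)$ and $\Gamma=(0,1)\times\{0\}$. The other three sides of $\Omega_s$ are called *walls*. The velocity $\mathbf u=(u,v)$, the Stokes pressure $p$ and the Darcy pressure $\phi$ satisfy

$$-\nu\Delta\mathbf u+\nabla p=\mathbf f,\quad \nabla\cdot\mathbf u=0\quad\text{in }\Omega_s,\qquad -\kappa\Delta\phi=f^d\quad\text{in }\Omega_d,\tag{2.1}$$

$$v=-\kappa\phi_y,\qquad p-\phi=2\nu v_y,\qquad \alpha u=\nu(u_y+v_x)\qquad\text{on }\Gamma,\tag{2.2}$$

with $\nu,\kappa,\alpha>0$. Dirichlet data are given for $\mathbf u$ on the walls and for $\phi$ on $\partial\Omega_d\setminus\Gamma$.

Replacing $(p,\phi,\mathbf f,\kappa,\alpha)$ by $(p/\nu,\phi/\nu,\mathbf f/\nu,\nu\kappa,\alpha/\nu)$ removes the viscosity from both the equations and the scheme. From now on $\nu=1$.

For the error estimates we assume that

$$\mathbf u,\ p,\ \phi\ \text{ extend to functions in }C^4(\mathbb R^2)\text{ of norm at most }M,\tag{2.3}$$

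and we let $\Lambda$ be any number with

$$\kappa\le\Lambda,\qquad \alpha^2\kappa\le\Lambda.\tag{2.4}$$

The quantity $\alpha\sqrt\kappa$ is the dimensionless coefficient of Beavers and Joseph [1], so a fixed $\Lambda$ covers the physical limit of small permeability.

The *interface defect* is the function

$$d=p_y+\phi_y-2v_{yy}=f_2+\alpha u_x-v/\kappa\qquad\text{on }\Gamma.\tag{2.5}$$

The two expressions agree because $p_y-2v_{yy}=f_2+(u_y+v_x)_x$ by (2.1).

## 3 Discretization

### 3.1 Interior gridpoints and boundary conditions

Divide both squares into cells of side $h=1/n$, $n\ge2$. The pressures are located at cell centers, and the two velocity components at the midpoints of vertical and horizontal faces, respectively. Put

$$\delta_xw(x,y)=\frac{w(x+h/2,y)-w(x-h/2,y)}{h},$$

and define $\delta_y$, $\nabla_h$, $\operatorname{div}_h$ and $\Delta_h$ accordingly. At interior gridpoints the scheme is

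$$-\Delta_h\mathbf u_h+\nabla_hp_h=\mathbf f,\qquad \operatorname{div}_h\mathbf u_h=0,\qquad-\kappa\Delta_h\phi_h=f^d.\tag{3.1}$$

The tangential velocity on the walls and the Dirichlet data for $\phi$ are imposed through ghost values. The average of a ghost value and its interior neighbor is set equal to the exact boundary value.

On each wall, let $g(t)$, $0\le t\le1$, be the inward normal component of $\mathbf u$. At the face midpoints of the wall we prescribe the inward velocity

$$g+h^2\gamma,\qquad \|\gamma\|_{C^2}\le M.\tag{3.2}$$

The function $\gamma$ may depend on the wall and on $h$. Point values correspond to $\gamma=0$, and exact face averages to $\gamma=g''/24+O(Mh^2)$. The error in the total inflow through the walls is

$$m=h\sum(g+h^2\gamma)-\int g=O(Mh^2).$$

### 3.2 Interface conditions

In formulas on $\Gamma$, a grid quantity that is not located on $\Gamma$ is read from its nearest non-ghost row. Let $\mu$ denote the average across $\Gamma$, and put

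$$\tau(\mathbf w)=\delta_yw_1+\delta_xw_2,\qquad \beta=(1/\alpha+h/2)^{-1}.$$

For $\omega\in\{0,1\}$ we impose

$$v_h=-\kappa\,\delta_y\phi_h,\qquad \alpha\,\mu u_h=\tau(\mathbf u_h),\tag{3.3}$$

$$p_h-\phi_h-2\delta_yv_h=\frac{\omega h}{2}\Big(f_2-\beta\,\delta_yv_h-\frac{v_h}{\kappa}\Big).\tag{3.4}$$

Equations (3.3) determine the ghost values of $\phi_h$ and $u_h$ across $\Gamma$. The *standard scheme*, that of [6, 16], is the case $\omega=0$, $\gamma=0$. Taking $\omega=1$ changes two existing matrix entries in each of the $n$ rows (3.4).

Since $w_1=\mu w_1+\frac h2\delta_yw_1$ on $\Gamma$, every grid velocity satisfies

$$\beta\big(w_1+\tfrac h2\delta_xw_2\big)-\tau(\mathbf w)=\beta\big(\mu w_1-\tau(\mathbf w)/\alpha\big)\qquad\text{on }\Gamma.\tag{3.5}$$

### 3.3 Summation by parts

Let $V_h$ be the space of grid velocities $\mathbf z=(z_1,z_2)$ with zero normal values on the walls and with ghost values across the walls given by odd reflection.

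We write $(\cdot,\cdot)$ for $h^2$ times the sum of products over the gridpoints of a subdomain, and $\|\cdot\|$ for its norm. For quantities located at vertices, wall vertices have weight $\frac12$, and the corners and the vertices on $\Gamma$ are omitted. The norms $\|\cdot\|_{\ell^s}$ also carry the weight $h^2$. The mean of a cell function $q$ on $\Omega_s$ is $\bar q$, and $\|q\|_0=\|q-\bar q\|$.

For Darcy functions, $(\nabla_h\xi,\nabla_h\psi)$ is a sum over the interior faces and, with weight $\frac12$ and odd ghost values, over the faces of $\partial\Omega_d\setminus\Gamma$. Finally, $\langle\cdot,\cdot\rangle$ is $h$ times the sum along $\Gamma$, endpoints excluded, with norm $\|\cdot\|_\Gamma$.

The symmetric part of the Stokes block of the standard scheme can be indefinite, as observed in [3]. We avoid this difficulty by using $\operatorname{div}_h\mathbf u_h=0$. It allows us to replace $-\beta\delta_yv_h$ by $\beta\delta_xu_h$ in (3.4), and to write the momentum equation as $L_h(\mathbf u_h,p_h)=\mathbf f$, where

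$$L_h(\mathbf w,q)=-\Delta_h\mathbf w-\nabla_h\operatorname{div}_h\mathbf w+\nabla_hq.$$

Define

$$\mathcal A_0(\mathbf w,\mathbf z)=2(\delta_xw_1,\delta_xz_1)+2(\delta_yw_2,\delta_yz_2)+(\tau(\mathbf w),\tau(\mathbf z)).$$

For any grid velocity $\mathbf w$ with ghost values and any $\mathbf z\in V_h$, summation by parts gives

$$(L_h(\mathbf w,q),\mathbf z)=\mathcal A_0(\mathbf w,\mathbf z)-(q,\operatorname{div}_h\mathbf z)+\langle\tau(\mathbf w),z_1\rangle+\langle2\delta_yw_2-q,z_2\rangle,\tag{3.6}$$

where the left side is summed over interior points. Inserting the interface conditions leads to the form

$$\mathcal A(\mathbf w,\mathbf z)=\mathcal A_0(\mathbf w,\mathbf z)+\beta\langle w_1,z_1\rangle+\frac{\beta h}2\big(\langle\delta_xw_2,z_1\rangle+\omega\langle w_1,\delta_xz_2\rangle\big)+\frac{\omega h}{2\kappa}\langle w_2,z_2\rangle$$

and to the following system for $\mathbf e\in V_h$ and cell functions $q$ and $\xi$:

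$$\begin{aligned}\mathcal A(\mathbf e,\mathbf z)-(q,\operatorname{div}_h\mathbf z)-\langle\xi,z_2\rangle&=F(\mathbf z)&&\text{for all }\mathbf z\in V_h,\\ \kappa(\nabla_h\xi,\nabla_h\psi)+\langle e_2,\psi\rangle&=F_d(\psi)&&\text{for all }\psi,\\ \operatorname{div}_h\mathbf e&=G.\end{aligned}\tag{3.7}$$

With zero boundary data, $(\mathbf u_h,p_h,\phi_h)$ satisfies (3.7) with $F(\mathbf z)=(\mathbf f,\mathbf z)+\frac{\omega h}2\langle f_2,z_2\rangle$, $F_d(\psi)=(f^d,\psi)$ and $G=0$.

### 3.4 Properties of the discrete operators

Here and in Section 4.1, $C$ denotes absolute constants. Summation along grid lines and the one-dimensional discrete Hardy inequality give, for $\mathbf z\in V_h$,

$$\|\mathbf z\|\le C\|\nabla_h\mathbf z\|,\qquad\|\mathbf z\|_\Gamma^2\le C\|\mathbf z\|\,\|\nabla_h\mathbf z\|,\qquad\Big\|\frac{\mathbf z}{\min(x,1-x)}\Big\|\le C\|\nabla_h\mathbf z\|.\tag{3.8}$$

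The last norm is taken over interior points. The first two inequalities also hold for Darcy functions. Writing $z_2(x,0)=z_2(x,h)-h\,\delta_yz_2(x,h/2)$ gives

$$h^{1/2}\|\delta_xz_2\|_\Gamma\le\|\delta_xz_2\|+2\|\delta_yz_2\|\le\sqrt5\,\|\nabla_h\mathbf z\|.\tag{3.9}$$

Two summations by parts give $(\delta_yz_1,\delta_xz_2)=(\delta_xz_1,\delta_yz_2)-\langle z_1,\delta_xz_2\rangle$, and hence

$$\mathcal A_0(\mathbf z,\mathbf z)=\|\nabla_h\mathbf z\|^2+\|\operatorname{div}_h\mathbf z\|^2-2\langle z_1,\delta_xz_2\rangle.\tag{3.10}$$

The next two lemmas are a discrete Korn inequality and a form of the known inf-sup condition (cf. [13, 15]). Proofs are in the Appendix.

**Lemma 3.1.** *For $\mathbf z\in V_h$ we have $\|\nabla_h\mathbf z\|^2\le C\mathcal A_0(\mathbf z,\mathbf z)$.*

**Lemma 3.2.** *For every cell function $G$ on $\Omega_s$ there is $\mathbf z^G\in V_h$ with $\operatorname{div}_h\mathbf z^G=G$ and*

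$$\|\nabla_h\mathbf z^G\|+h^{-1/2}\|z^G_1\|_\Gamma\le C\|G\|,\qquad\|z_2^G\|_\Gamma\le C|\bar G|.$$

We use the norms

$$|\mathbf z|_{\mathcal A}^2=\|\nabla_h\mathbf z\|^2+\beta\|z_1\|_\Gamma^2+\omega h\kappa^{-1}\|z_2\|_\Gamma^2,\qquad\|\mathbf z\|_V^2=|\mathbf z|_{\mathcal A}^2+\kappa^{-1/2}\|z_2\|_\Gamma^2.$$

**Lemma 3.3.** *For $\mathbf w,\mathbf z\in V_h$ we have $|\mathcal A(\mathbf w,\mathbf z)|\le C|\mathbf w|_{\mathcal A}|\mathbf z|_{\mathcal A}$ and $|\mathbf z|_{\mathcal A}^2\le C\mathcal A(\mathbf z,\mathbf z)$.*

*Proof.* Let $\lambda=\beta h/2$, so that $0<\lambda<1$. Boundedness follows from (3.9). For coercivity put

$$X=h^{-1/2}\|z_1\|_\Gamma,\qquad Y=\|\nabla_h\mathbf z\|,\qquad J=2X^2+(1+\omega)\langle z_1,\delta_xz_2\rangle.$$

Then

$$\mathcal A(\mathbf z,\mathbf z)=(1-\lambda)\mathcal A_0(\mathbf z,\mathbf z)+\lambda\big(\mathcal A_0(\mathbf z,\mathbf z)+J\big)+\frac{\omega h}{2\kappa}\|z_2\|_\Gamma^2.$$

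Lemma 3.1 bounds the first term from below. For the second, (3.9) and (3.10) give

$$\mathcal A_0(\mathbf z,\mathbf z)+J\ge Y^2+2X^2-\sqrt5XY\ge\big(1-\sqrt{5/8}\big)(Y^2+2X^2).$$

Since $2\lambda X^2=\beta\|z_1\|_\Gamma^2$, the claim follows. ∎

## 4 Error analysis

### 4.1 Stability

Let $\|F\|_*$ and $\|F_d\|_*$ be the norms dual to $\|\mathbf z\|_V$ and $\|\nabla_h\psi\|$.

**Theorem 4.1.** *For all $n\ge2$, $\kappa,\alpha>0$ and $\omega\in\{0,1\}$, the scheme has a unique solution. Every solution of (3.7) satisfies*

$$\|\mathbf e\|_V+\kappa^{1/2}\|\nabla_h\xi\|+\|q\|_0+\min\{1,\kappa^{1/2}\}\,|\bar q|\le CD,$$

*where $D=\|F\|_*+\|G\|+\kappa^{-1/2}(\|F_d\|_*+|\bar G|)$ and $C$ is absolute.*

*Proof.* Put $N^2=|\mathbf e|_{\mathcal A}^2+\kappa\|\nabla_h\xi\|^2$. We first test the Darcy equation with the mirror image of $e_2$,

$$\psi(x,-y-h/2)=e_2(x,y),\qquad y=0,h,\dots,1-h.$$

The differences of $\psi$ are differences of $e_2$. Those in the first row are bounded through the second row, as in (3.9). Thus $\|\nabla_h\psi\|\le C\|\nabla_h\mathbf e\|$, and we obtain $\kappa^{-1/2}\|e_2\|_\Gamma^2\le C(N+D)N$. Therefore

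$$\|\mathbf e\|_V\le C(N+D).$$

By Lemma 3.2 and $\beta\le2/h$, we have $\|\mathbf z^G\|_V\le CD$. Take $\mathbf z=\mathbf e-\mathbf z^G$ and $\psi=\xi$ in (3.7) and add the equations. This gives

$$\mathcal A(\mathbf e,\mathbf e)+\kappa\|\nabla_h\xi\|^2=\mathcal A(\mathbf e,\mathbf z^G)-\langle\xi,z_2^G\rangle+F(\mathbf e-\mathbf z^G)+F_d(\xi)\le CD(N+D).$$

By Lemma 3.3, $N\le CD$.

For the pressure, test with the field of Lemma 3.2 whose divergence is $q-\bar q$. Its second component vanishes on $\Gamma$, so $\|q\|_0\le CD$. Testing with the field whose divergence is 1 gives $|\bar q|\le C(1+\kappa^{-1/2})D$. Finally, the scheme is a square linear system, and the estimate shows that its kernel is trivial. ∎

### 4.2 The corner flow

The size of the logarithmic term is given by the quadratic form

$$E(a,b)=\frac{4\pi(\pi^2+12)(a^2+b^2)+16(3\pi^2+4)\,ab}{(\pi^2-4)^2}.\tag{4.1}$$

It arises from the following flow, which is a uniform stream plus two of Taylor's scraping flows [19]. Let $(r,\theta)$ be polar coordinates.

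**Lemma 4.1.** *The homogeneous Stokes equations in the quadrant $x,y>0$ have a solution $(\mathbf w^*,q^*)$, linear in $(a,b)$, with $\mathbf w^*=(a,0)$ on $x=0$ and $\mathbf w^*=(0,b)$ on $y=0$. Both $\mathbf w^*$ and $rq^*$ are smooth functions of $\theta\in[0,\pi/2]$ alone, and*

$$\int_0^{\pi/2}(rq^*)^2\,d\theta=E(a,b).$$

*The form $E$ is positive definite.*

*Proof.* Let $A=4/(\pi^2-4)$. For $(a,b)=(1,0)$ take

$$\mathbf w^*=(\Psi_y,-\Psi_x),\qquad\Psi=A\big[(x+\tfrac\pi2y)\theta-y\big].$$

The boundary values follow by differentiation. The function $\Delta\Psi$ is the imaginary part of $A(2+i\pi)/(x+iy)$. If $q^*$ is the real part, the Cauchy–Riemann equations read $\nabla q^*=\Delta\mathbf w^*$. Exchanging the axes and superposing gives, for general $(a,b)$,

$$rq^*=A\big[(2a+\pi b)\cos\theta+(\pi a+2b)\sin\theta\big].$$

Integrating the square gives (4.1). This function vanishes identically only if $a=b=0$. ∎

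### 4.3 The error estimate

On each wall put

$$\rho=\gamma+g''/8.$$

At a corner $c$ of $\Omega_s$, let $a_c$ be the value of $\rho$ on the vertical wall. At the two upper corners, let $b_c$ be the value of $\rho$ on the top wall and let $\ell_c=h$. At the two ends of $\Gamma$, let

$$b_c=0,\qquad\ell_c=\ell:=\min\{1,\ h+1/\alpha\}.$$

**Theorem 4.2.** *Assume (2.3), (2.4) and (3.2), and put*

$$\mathcal R=Mh^2+(1-\omega)\kappa^{1/4}h\|d\|_\infty+\kappa^{-1/2}|m|.$$

*For all $n\ge2$ and $\omega\in\{0,1\}$,*

$$\|\mathbf u_h-\mathbf u\|+\kappa^{1/2}\big(\|\phi_h-\phi\|+|\overline{p_h-p}|\big)\le C\mathcal R,$$

$$\bigg|\,\|p_h-p\|_0-h^2\Big(\sum_cE(a_c,b_c)\log\frac1{\ell_c}\Big)^{1/2}\bigg|\le C\mathcal R,$$

*where $C$ depends only on $\Lambda$.*

*Proof.* We construct an approximate discrete solution and apply Theorem 4.1 to the remainder. All constants depend only on $\Lambda$. The definitions and (2.4) give

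$$h\le\ell_c\le1,\qquad\beta\le\alpha,\qquad\beta\ell\le2,\qquad\beta\kappa\le\Lambda,\qquad\kappa\le\Lambda\ell^2.\tag{4.2}$$

*(i) Corner correctors.* Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. At the corner $c$, reflect the coordinates so that $\Omega_s$ lies in the first quadrant, and take the flow of Lemma 4.1 with data $(a_c,b_c)$. Extend $\mathbf w^*$ and $rq^*$ to smooth $2\pi$-periodic functions of $\theta$, linearly in the data, and set

$$\mathbf W_c=\chi(r)\Big[\mathbf w^*+\chi(r/\ell_c)\big((a_c,b_c)-\mathbf w^*\big)\Big],\qquad Q_c=\chi(r)\big(1-\chi(r/\ell_c)\big)q^*.$$

These functions are smooth in the plane. With $R_c=r+\ell_c$,

$$|\nabla^k\mathbf W_c|+R_c|\nabla^kQ_c|\le CMR_c^{-k},\qquad0\le k\le4.\tag{4.3}$$

In $\Omega_s$ they solve the homogeneous Stokes equations for $\ell_c/2\le r\le\frac14$. Since $\ell_c\ge h$, the weight $R_c$ varies by a bounded factor over any stencil.

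On the two sides through $c$, the inward normal components of $\mathbf W_c$ are $a_c\chi(r)$ and $b_c\chi(r)$. The tangential component vanishes at every wall vertex other than $c$. For an upper corner this holds because $\chi(r/h)=0$ for $r\ge h$, and for a lower corner because $b_c=0$. On $\Gamma$, the tangential component is supported within $\ell/2$ of the endpoints.

*(ii) The approximate solution.* On each wall, the function

$$\tilde\rho(t)=\rho(t)-\rho(0)\chi(t)-\rho(1)\chi(1-t)$$

vanishes at both ends. Extend it to $\mathbb R$ with $C^2$ norm at most $CM$. Using subscripts for the left, right and top walls, define

$$\mathbf W^0=-\tfrac18(u_{yy},v_{xx}),\qquad\mathbf W^1=\big((1-x)\tilde\rho_L(y)-x\tilde\rho_R(y),\ -y\tilde\rho_T(x)\big).$$

Both fields have $C^2$ norm at most $CM$ on the region covered by the stencils. The field $\mathbf W^1$ vanishes on $\Gamma$ and has no tangential component on the walls. Put $Q=\sum_cQ_c$ and

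$$\mathbf U=\mathbf u+h^2\Big(\mathbf W^0+\mathbf W^1+\sum_c\mathbf W_c\Big),\qquad P=p+h^2Q,$$

sampled at all gridpoints, ghost points included. The inward normal component of $\mathbf U$ on the walls is exactly $g+h^2\gamma$. On $\Gamma$,

$$U_2=v-\tfrac{h^2}8v_{xx}=-\kappa\big(\phi_y-\tfrac{h^2}8\phi_{xxy}\big).\tag{4.4}$$

Let $\Phi$ solve the discrete Darcy equation with its Dirichlet conditions and with $-\kappa\delta_y\Phi=U_2$ on $\Gamma$. For the function $\Phi-\phi$, the discrete Laplacian, the averages across the outer boundary and the difference $\delta_y$ on $\Gamma$ are all $O(Mh^2)$. The discrete maximum principle, with the comparison function $3+y-y^2/2$, gives

$$\|\Phi-\phi\|_{\ell^\infty}\le CMh^2.\tag{4.5}$$

*(iii) Residuals.* By Taylor's formula, (4.3) and $h^2\le\ell_cR_c$,

$$|\mathbf f-L_h(\mathbf U,P)|\le CMh^2\Big(1+\sum_c\ell_cR_c^{-3}\Big),\qquad|\operatorname{div}_h\mathbf U|\le CMh^2\Big(1+\sum_c\ell_cR_c^{-2}\Big).\tag{4.6}$$

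At a wall vertex, let $\eta_0$ be the average across the wall of the tangential component of $\mathbf U$, minus the exact boundary value. Averaging adds $h^2/8$ times the second normal derivative to the tangential component of $\mathbf u$, and $h^2\mathbf W^0$ cancels this term. Hence

$$|\eta_0|\le CMh^4\sum_cR_c^{-2},\qquad\Big(\sum_{\text{wall vertices}}\eta_0^2\Big)^{1/2}\le CMh^2.\tag{4.7}$$

On $\Gamma$ put $R=\ell+\min(x,1-x)$ and

$$\eta_1=\beta\big(\mu U_1-\tau(\mathbf U)/\alpha\big),\qquad\eta_2=P-\Phi-2\delta_yU_2-\frac{\omega h}2\Big(f_2+\beta\delta_xU_1-\frac{U_2}\kappa\Big).$$

The same cancellation gives $\mu U_1=u+O(Mh^2\ell/R)$. Also $\tau(\mathbf U)=\alpha u+O(Mh^2/R)$. By (4.2),

$$|\eta_1|\le CMh^2/R.\tag{4.8}$$

To estimate $\eta_2$, expand about $(x,0)$. By (2.2) and (2.5),

$$p(x,\tfrac h2)-\phi(x,-\tfrac h2)-2\delta_yv(x,\tfrac h2)=\tfrac h2d+O(Mh^2).$$

On $\Gamma$ we have $u_{xy}=\alpha u_x-v_{xx}$ and $v_{xx}=O(\kappa M)$. Since $\beta(1+\alpha h/2)=\alpha$, it follows that

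$$\beta\,\delta_xu(x,\tfrac h2)=\alpha u_x+O\big(M\beta(\kappa h+h^2)\big)=\alpha u_x+O(Mh).$$

By (4.2)–(4.5), replacing $(\mathbf u,p,\phi)$ by $(\mathbf U,P,\Phi)$ contributes $O(Mh^2/R)$ to $\eta_2$. The second expression in (2.5) now gives

$$\eta_2=\tfrac12(1-\omega)hd+O(Mh^2/R).\tag{4.9}$$

*(iv) The remainder.* Let $\mathbf e\in V_h$ agree with $\mathbf u_h-\mathbf U$ at the non-ghost points, and put $q=p_h-P$ and $\xi=\phi_h-\Phi$. Apply (3.5) and (3.6) to $\mathbf u_h-\mathbf U$. We find that $(\mathbf e,q,\xi)$ satisfies (3.7) with $F_d=0$, $G=-\operatorname{div}_h\mathbf U$ and

$$F(\mathbf z)=(\mathbf f-L_h(\mathbf U,P),\mathbf z)-\big(\tau(\mathbf u_h-\mathbf U)-\tau(\mathbf e),\tau(\mathbf z)\big)-\langle\eta_1,z_1\rangle-\langle\eta_2,z_2\rangle.$$

We have $\|\ell_cR_c^{-2}\|\le C$ and $R_c\ge\min(x,1-x)$. By (4.6) and (3.8), the first term is at most $CMh^2\|\nabla_h\mathbf z\|$, and $\|G\|\le CMh^2$.

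In the second term, $\tau(\mathbf u_h-\mathbf U)-\tau(\mathbf e)$ equals $\pm2\eta_0/h$ at wall vertices and vanishes at interior vertices. By (4.7), this term obeys the same bound.

For the last two terms we use $\|1/R\|_\Gamma\le C\ell^{-1/2}$ and

$$\ell^{-1/2}\|\mathbf z\|_\Gamma\le C\|\mathbf z\|_V.$$

For $z_2$ this inequality follows from $\kappa\le\Lambda\ell^2$. For $z_1$ it follows from $1/\ell\le\beta$ if $\ell<1$, and from (3.8) if $\ell=1$. Together with (4.8) and (4.9), these bounds give

$$\big|F(\mathbf z)+\tfrac12(1-\omega)h\langle d,z_2\rangle\big|\le CMh^2\|\mathbf z\|_V.\tag{4.10}$$

The mean $\bar G$ is the total discrete inflow of $\mathbf U$ into $\Omega_s$. The exact inflow of $\mathbf u$ is zero, so (4.4) and the midpoint rule on $\Gamma$ give $\bar G=m+O(\kappa Mh^2)$. Theorem 4.1 now yields

$$\|\mathbf e\|_V+\|q\|_0+\kappa^{1/2}\big(\|\nabla_h\xi\|+|\bar q|\big)\le C\mathcal R.\tag{4.11}$$

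*(v) The size of the corrector.* We have $|\mathbf U-\mathbf u|\le CMh^2$ and $|\bar Q|\le CM$. With (4.5) and (4.11), this proves the first assertion.

The functions $Q_c$ are nonzero on disjoint sets. By (4.3), the grid sum $\|Q_c\|^2$ differs from $\int_{\Omega_s}Q_c^2$ by at most $CM^2h\int R_c^{-3}\le CM^2$. Lemma 4.1 therefore gives

$$\|Q_c\|^2=E(a_c,b_c)\log(1/\ell_c)+O(M^2).\tag{4.12}$$

Since $p_h-p=h^2Q+q$, the second assertion follows from (4.11) and (4.12). ∎

**Remark 4.1.** For fixed $\alpha$, only the upper corners contribute an unbounded factor as $h\to0$. When the slip length $1/\alpha$ is smaller than $h$, the ends of $\Gamma$ carry a full logarithm too. Correcting the interface equation alone ($\omega=1$, $\gamma=0$) leaves the logarithmic term unchanged.

The theorem identifies three sources of error beyond $O(Mh^2)$: the defect $d$, the corner values of $\rho$, and the flux error $m$. All three can be removed using only the data.

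**Corollary 4.1.** *Assume (2.3) and (2.4). Take $\omega=1$ and, on each wall,*

$$\gamma(t)=-g''(t)/8+\sigma t(1-t),$$

*where the number $\sigma$ makes the discrete flux through that wall exact. Then*

$$\|\mathbf u_h-\mathbf u\|+\|p_h-p\|_0+\kappa^{1/2}\big(\|\phi_h-\phi\|+|\overline{p_h-p}|\big)\le CMh^2$$

*for all $n\ge2$, where $C$ depends only on $\Lambda$.*

*Proof.* The flux error for $\sigma=0$ is $O(Mh^2)$, and the midpoint sum of $t(1-t)$ is at least $\frac16$. Hence $|\sigma|\le CM$, and (3.2) holds with $CM$ in place of $M$. We have $m=0$ and $a_c=b_c=0$ at every corner, so Theorem 4.2 gives the result. ∎

### 4.4 Exact orders

We now fix the parameters and the solution and let $h\to0$. We write $A_h\asymp B_h$ if $A_h/B_h$ lies between two positive constants for all small $h$.

**Theorem 4.3.** *Consider the standard scheme with fixed $\kappa,\alpha>0$ and a fixed solution satisfying (2.3). Let $\Theta$ be the sum of $E(a_c,b_c)$ over the two upper corners. Thus $\Theta>0$ unless $u_{yy}=v_{xx}=0$ at both of them.*

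*(i) If $d$ is not constant, then $\|\mathbf u_h-\mathbf u\|\asymp\|p_h-p\|\asymp\|\phi_h-\phi\|\asymp h$.*

*(ii) If $d$ is constant, possibly zero, then $\|\mathbf u_h-\mathbf u\|+\|\phi_h-\phi\|=O(h^2)$ and*

$$\|p_h-p+hd/2\|=h^2\sqrt{\Theta\log(1/h)}+O(h^2).$$

*(iii) If $d$ is constant and $\Theta>0$, then*

$$\|p_h-p+hd/2\|_{\ell^s}\asymp h^{1+2/s}\qquad\text{for each }2<s\le\infty.$$

*Proof.* We keep the notation of the proof of Theorem 4.2.

*(ii)* Replace $P$ by $P-hd/2$. This removes the first-order term from (4.9) and changes no other residual. Then (4.11) holds with right side $O(h^2)$, and

$$p_h-p+hd/2=h^2Q+q,\qquad\|q\|=O(h^2).$$

The claim follows from (4.12), because $\ell$ is bounded below.

*(iii)* For $s>2$, (4.3) gives $\|Q\|_{\ell^s}\le Ch^{2/s-1}$. Also $\|q\|_{\ell^s}\le h^{2/s-1}\|q\|$. This proves the upper bound.

For the lower bound, take an upper corner with $E(a_c,b_c)>0$, and let $B$ be the block of $K\times K$ cells at that corner. The computation of (4.12) shows that the squared norm of $Q$ on $B$ is $E(a_c,b_c)\log K+O(1)$, uniformly for $Kh\le\frac14$. For a sufficiently large fixed $K$, the norm of $h^2Q+q$ on $B$ is therefore at least $h^2$. Hölder's inequality gives

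$$\|h^2Q+q\|_{\ell^s}\ge(Kh)^{2/s-1}h^2.$$

*(i)* By (4.11), $\|\mathbf e\|_V+\|q\|+\|\nabla_h\xi\|=O(h)$. The three errors differ from $\mathbf e$, $q$ and $\xi$ by $o(h)$ in norm, which proves the upper bounds. It remains to show that $d$ is constant if one of $\|\mathbf e\|$, $\|\xi\|$, $\|q\|$ is $o(h)$ along a sequence $h\to0$. Let $\zeta\in C_c^\infty(0,1)$.

Suppose first that $\|\mathbf e\|=o(h)$. Then $\|\mathbf e\|_\Gamma=o(h)$ by (3.8), and the Darcy equation with $\psi=\xi$ gives $\|\xi\|_\Gamma=o(h)$. Take

$$\mathbf z=(\delta_y\Psi,-\delta_x\Psi),\qquad\Psi=\zeta(x)\chi(y).$$

For small $h$ this field lies in $V_h$, is discretely divergence free, and has $z_1=0$ near $\Gamma$. By (3.6) with the two velocities exchanged,

$$|\mathcal A(\mathbf e,\mathbf z)|=|\mathcal A_0(\mathbf z,\mathbf e)|\le C(\|\mathbf e\|+\|\mathbf e\|_\Gamma)=o(h).$$

Now (3.7) and (4.10) give $\langle d,z_2\rangle\to0$. Hence $\int_0^1d(x)\zeta'(x)\,dx=0$ for every $\zeta$, and $d$ is constant.

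Suppose next that $\|\xi\|=o(h)$. The Darcy equation with $\psi=\zeta(x)\chi(-y)$ gives

$$\langle e_2,\zeta\rangle=\kappa(\xi,\Delta_h\psi)=o(h).$$

Since $\|e_2\|_\Gamma=O(h)$, approximating $d$ by such functions $\zeta$ in $L^2$ gives $\langle e_2,d\rangle=o(h)$. Take $\mathbf z=\mathbf e$ and $\psi=\xi$ in (3.7) and add. By (4.10) and $(q,G)=O(h^3)$, we get $\mathcal A(\mathbf e,\mathbf e)=o(h^2)$, and the first case applies.

Suppose finally that $\|q\|=o(h)$. Extend the components of $\mathbf e/h$ by zero across the walls and evenly across $\Gamma$, and interpolate them bilinearly. The interpolants are bounded in $H^1$. A subsequence therefore converges in $L^2$ to a field $\mathbf w\in H^1(\Omega_s)^2$ that vanishes on the walls. Testing (3.7) with smooth compactly supported functions gives $\nabla\cdot\mathbf w=0$ and $\Delta\mathbf w=0$.

The vorticity $k=\partial_xw_2-\partial_yw_1$ is then constant, and $w_1+k(y-1)-iw_2$ is holomorphic. This function has zero trace on the top wall, so it vanishes identically. The side walls force $k=0$, and thus $\mathbf w=0$. Hence $\|\mathbf e\|=o(h)$ along the subsequence, and the first case applies again. ∎

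The logarithm does not depend on the presence of the porous medium. Consider the Stokes equations in $\Omega_s$ with $\Gamma$ treated as a fourth wall, and define $b_c$ from the horizontal wall at all four corners. The scheme is then solvable exactly when $m=0$, and we normalize the pressure by $\overline{p_h-p}=0$.

**Theorem 4.4.** *For the Stokes problem with four walls, assume (2.3) for $\mathbf u$ and $p$, assume (3.2), and let $m=0$. Put $\Theta=\sum_cE(a_c,b_c)$, summed over all four corners. Then*

$$\|\mathbf u_h-\mathbf u\|+\Big|\,\|p_h-p\|-h^2\sqrt{\Theta\log(1/h)}\,\Big|\le CMh^2$$

*with an absolute constant $C$. If $M$ is fixed and $\Theta$ stays bounded away from zero, then $\|p_h-p\|_{\ell^s}\asymp h^{1+2/s}$ for each $2<s\le\infty$.*

*Proof.* With four walls, (3.6) and (3.10) have no boundary terms, so $\mathcal A_0(\mathbf z,\mathbf z)\ge\|\nabla_h\mathbf z\|^2$. For $\bar G=0$, the field of Lemma 3.2 has zero normal values on all four sides, and its four-wall gradient norm is at most $C\|G\|$. The proof of Theorem 4.1 then gives

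$$\|\nabla_h\mathbf e\|+\|q\|_0\le C(\|F\|_*+\|G\|),$$

where $\|F\|_*$ is now dual to $\|\nabla_h\mathbf z\|$.

Construct $\mathbf U$ and $P$ as before, with $\ell_c=h$ at every corner, and add $(0,(1-y)\tilde\rho_B(x))$ to $\mathbf W^1$ for the bottom wall. The only residuals are (4.6) and (4.7), and $\bar G=m=0$. The remainder is therefore $O(Mh^2)$, and (4.12) proves the first assertion. The second follows as in Theorem 4.3(iii). ∎

## 5 Examples

### 5.1 Channel flows

**Poiseuille flow.** Take four walls, $\mathbf u=(y(1-y),0)$, $p=-2x$ and $\gamma=0$. The interior truncation error is zero, $m=0$, $|a_c|=\frac14$ and $b_c=0$. Theorem 4.4 gives

$$\|p_h-p\|=C_P\,h^2\sqrt{\log(1/h)}+O(h^2),\qquad C_P=\frac{\sqrt{\pi(\pi^2+12)}}{\pi^2-4}\approx1.412,$$

and $\|p_h-p\|_{\ell^\infty}\asymp h$. Prescribing exact face averages replaces $\rho=g''/8$ by $g''/6$, which multiplies the constant by $\frac43$.

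**Flow over a porous bed.** The functions

$$\mathbf u=\Big((1-y)\big(y+\tfrac1{1+\alpha}\big),\,0\Big),\qquad p=\phi=-2x$$

solve (2.1)–(2.2) with zero forcing. For the standard scheme $d=m=0$, and $M$ is bounded independently of the parameters. Theorem 4.2 gives, uniformly under (2.4),

$$\|p_h-p\|_0=C_P\,h^2\Big(\tfrac12\log\tfrac1h+\tfrac12\log\tfrac1\ell\Big)^{1/2}+O(h^2).$$

### 5.2 The convergence order study of Greif and He

We compare the theory with the rates printed in the arXiv version of [6]. We have not repeated those computations.

**Example 1 of [6].** Here $d=0$. At the upper corners $a_c=0$ and $|b_c|=\pi^2(e^2-e)/8$. By Theorem 4.3, the errors in $u$, $v$ and $\phi$ are $O(h^2)$, while

$$\|p_h-p\|=\sqrt\Theta\,h^2\sqrt{\log(1/h)}+O(h^2),\qquad\sqrt\Theta\approx23.0.$$

The table in [6] has three rows of order two and one anomalous row. The rates in that row determine $N_n=n^4\|\text{error}\|^2$ up to a common factor:

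| $n$ | 32 | 64 | 128 | 256 | 512 |
|---|---|---|---|---|---|
| reported rate | | 1.7136 | 1.7759 | 1.8198 | 1.8514 |
| $N_n/N_{32}$ | 1 | 1.487 | 2.029 | 2.605 | 3.201 |
| increment | | 0.487 | 0.542 | 0.576 | 0.596 |

The increments level off, as expected if $N_n$ grows like $\log n$. A true order of 1.8 would multiply them by 1.32 at each refinement. The anomalous row is labeled $\phi$ in [6], whereas Theorem 4.3 places the logarithm in $p$. This suggests that the labels of the two pressures were interchanged.

**Example 2 of [6].** Here $d=5+x(1-x)$, so the velocity and both pressures are of exact order one. The constant part of $d$ is much larger than its variation and affects only $p$. This is consistent with the reported velocity rates, which drift from two toward one, and with the reported pressure rates after the same interchange of labels.

**Example 3 of [6].** For $\nu=\alpha=1$ we have $d=2(1-\kappa)\sin x$. The order is exactly one for every $\kappa\ne1$. For $\kappa=1$, parts (ii) and (iii) of Theorem 4.3 apply with $d=0$. This agrees with the first order reported for $\kappa=10^{-2}$ and the nearly second order reported for $\kappa=1$.

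## 6 Concluding remarks

For $C^4$ solutions on square subdomains with uniform grids, we reach three conclusions.

1. The MAC scheme for the Stokes–Darcy equations is stable and convergent without the mesh restriction (1.1).
2. The standard scheme has a first-order error exactly when the interface defect $d$ does not vanish identically.
3. When $d$ vanishes, the pressure still misses second order by a factor $\sqrt{\log(1/h)}$, unless the second derivatives of the normal boundary data vanish at the upper corners.

Both losses can be removed without changing the sparsity pattern of the matrix.

The smoothness assumption is a real restriction, since general data produce corner singularities in the exact solution itself. The uniform estimates are relative to $M$, which may depend on the physical parameters. We have not treated nonuniform grids or three dimensions.

## Appendix A Proofs of the auxiliary lemmas

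*Proof of Lemma 3.1.* We use a grid version of Nitsche's extension [12]. Replace the ghost values of $\mathbf z$ by zero, extend $\mathbf z$ by zero to the upper half-plane, and give unit weight to all vertices with $y>0$. This halves the wall contributions to $\|\nabla_h\mathbf z\|^2$ and $\mathcal A_0(\mathbf z,\mathbf z)$ and changes nothing else.

Suppressing $x$, define at the gridpoints with $y>0$

$$z_1(-y)=2z_1(y)-z_1(3y),\qquad z_2(-y)=-2z_2(y)+\sum_{k=-1}^1z_2(3y+kh).$$

For $\tau=\tau(\mathbf z)$, direct calculation gives

$$\tau(-y)=-2\tau(y)+\sum_{k=-1}^1\tau(3y+kh)\quad(y\ge h),\qquad\tau(0)=\tau(h)-h\,\delta_x\delta_yz_2(h/2).$$

Likewise, each value of $\delta_xz_1$ or $\delta_yz_2$ in the lower half-plane is a combination, with bounded coefficients, of boundedly many values of the same quantity in the upper half-plane. For $\delta_yz_2(-h/2)$ this holds because the coefficients defining $z_2(-h)$ sum to one.

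Each value in the upper half-plane is used boundedly many times. The whole-plane version of $\mathcal A_0(\mathbf z,\mathbf z)$ is therefore at most $C$ times the original one. In the whole plane, (3.10) holds without its boundary term, and this proves the lemma. ∎

*Proof of Lemma 3.2.* The sampled field $(0,(1-y)\sin\pi x)$ belongs to $V_h$ and has bounded differences. Its mean divergence is $-h/\sin(\pi h/2)\le-2/\pi$. Subtracting a multiple of this field of size $O(|\bar G|)$ reduces the problem to $\bar G=0$.

Regard $G$ as a piecewise constant function. Since it has mean zero, there is $\mathbf Z\in H_0^1(\Omega_s)^2$ with $\nabla\cdot\mathbf Z=G$ and $\|\nabla\mathbf Z\|_{L^2}\le C\|G\|$ [5, Chapter I, Corollary 2.4]. Let $\mathbf z^G$ consist of the face averages of the normal components of $\mathbf Z$. Then $\operatorname{div}_h\mathbf z^G=G$, and the normal values vanish on all four sides.

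By scaling, the averages of a component of $\mathbf Z$ over two faces of one cell differ by at most $C\|\nabla\mathbf Z\|_{L^2(\text{cell})}$. Every difference of neighboring values of $\mathbf z^G$ is a sum of at most two such differences. Every tangential value next to $\partial\Omega_s$ is one such difference, because the averages over boundary faces vanish. Squaring and summing proves the bound. ∎
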